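\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\mI}{\mathbf I}
\newcommand{\mW}{\mathbf W}
\newcommand{\hW}{\widehat{\mathbf W}}
\newcommand{\Wsq}{\overline{\mathbf W^2}}
\newcommand{\mG}{\mathbf G}
\newcommand{\mL}{\mathbf L}
\newcommand{\mN}{\mathbf N}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mU}{\mathbf U}
\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}
\newcommand{\mZ}{\mathbf Z}
\newcommand{\mPi}{\boldsymbol\Pi}
\newcommand{\mPhi}{\boldsymbol\Phi}
\newcommand{\xx}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\dd}{\mathbf d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
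\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\tc}{\tau_{\mathrm c}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Decentralized Federated Learning over Correlated and Bursty Links: Upper and Lower Convergence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) runs over device-to-device links whose failures are correlated in space and arrive in bursts. The convergence bound of Zhai, Yuan, Wang and Li requires failures to be independent across links and rounds. In this paper, we prove a non-convex convergence bound for the same algorithm over a stationary Markov channel, which may couple the links arbitrarily and need not be reversible. The network enters through two weighted sums of relaxation times, one for gradient noise and one for data heterogeneity. For $M$ devices with independent memoryless links, the bound removes a factor $M$ from their network error and a factor $\sqrt M$ from their learning-rate restriction. It also extends to Markov channels the full-spectrum noise dependence recently obtained for fixed networks. We then prove a lower bound for each individual channel in a broad reversible class. It matches the noise coefficient up to a constant and the heterogeneity time scale up to a factor $\log M$, which disappears for sparse Gilbert--Elliott networks. Finally, we show that minimizing the bound over the aggregation weights reduces to convex optimization, and that weights chosen without regard to channel memory can be worse by a polynomial factor in $M$.
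\end{abstract}

\section{Introduction}
Federated learning trains a shared model while the data stay on the edge devices \cite{mcmahan}. In decentralized federated learning (DFL) there is no server, and each device averages its model with those received over device-to-device (D2D) links. The standard algorithm is decentralized stochastic gradient descent (DSGD) \cite{lian}. Its accuracy depends on how fast this averaging removes the disagreement created by gradient noise and heterogeneous data.

Unreliable links make the averaging random. Ye, Liang and Li \cite{ye} analyzed DSGD under independent packet losses. Zhai, Yuan, Wang and Li \cite{zhai} bounded its ergodic error by one eigenvalue of the mean squared mixing matrix, and used the bound to design the aggregation weights. Their proof treats links and rounds as independent, and they leave dependent links as future work. The general analysis of Koloskova et al.\ \cite{koloskova} scales better with the number of devices, but it takes a contraction factor over a window of rounds as a hypothesis and describes the network by that factor alone. Takezawa, Koloskova and Stich \cite{takezawa} recently showed that, for a fixed mixing matrix, the noise term depends on an average over the whole spectrum.

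Wireless outages, however, last for many rounds and often affect many links at once. They are commonly modeled by finite-state Markov channels \cite{gilbert,fsmc}. Jakoveti\'c, Xavier and Moura \cite{jakovetic} optimized consensus weights under spatial correlation. Markovian networks have been studied in convex optimization \cite{yi}, including with accelerated multi-round consensus \cite{metelev}. Mixing times are also known for a single random walker on independent two-state links \cite{peres,hermon}. To our knowledge, these results do not determine how the error of non-convex DSGD depends on a given Markov channel. The difficulty is that the current disagreement is correlated with the future mixing matrices, and from a bad channel state there may be no contraction for many rounds.

In this paper, we remove both independence assumptions from \cite[Theorem 1]{zhai} and sharpen its conclusion. We show that the second moments of the random matrix products are controlled by only $M-1$ eigenvalues of a first-moment operator, however many states the channel has. This gives the upper bound in Theorem~\ref{thm:up}. Theorem~\ref{thm:low} gives a lower bound for the same network and channel. Together they show, for example, that on a ring the mean outage length multiplies the network time scales when links fail independently, but costs only a constant factor over a wide range when links with the same statistics fail together.

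Section II describes the learning and channel models. Section III states the upper and lower bounds. Section IV treats weight optimization, Section V works out examples, and Section VI concludes. The longer proofs are in the appendices.

\textit{Notations:} The Euclidean and Frobenius norms are written $\|\cdot\|$, the operator norm $\|\cdot\|_{\op}$, and the $\ell_1$-norm $\|\cdot\|_1$. The $j$-th largest eigenvalue is $\lambda_j(\cdot)$, and $(\cdot)^\dagger$ is the pseudoinverse. We put $\mPi=\mI-\one\one\tp/M$ and $\dd_e=\mathbf e_i-\mathbf e_j$ for a link $e=\{i,j\}$. The symbol $\asymp$ means equality up to constant factors.

\section{System Model}
There are $M\ge2$ devices, which minimize
\[
f(\xx)=\frac1M\sum_{i=1}^Mf_i(\xx),\qquad f_i(\xx)=\E_{\xi_i}F(\xx,\xi_i),\qquad \xx\in\mathbb R^D.
\]
All devices start at the same point $\xx^{(0)}$, with $f(\xx^{(0)})-\inf f\le\Delta$.

In round $t$ the channel is in a state $\sigma_t$, which determines whether each undirected link $e$ is up, $s_e(\sigma_t)=1$, or down, $s_e(\sigma_t)=0$. The reliability of the link is $p_e=\E s_e$. The aggregation weights $w_e$ are the off-diagonal entries of a symmetric doubly stochastic matrix $\mW$. A device replaces every lost model by its own, so the mixing matrix is
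\[
\hW(\sigma)=\mI-\sum_ew_es_e(\sigma)\dd_e\dd_e\tp,\qquad \hW^{(t)}=\hW(\sigma_t).
\]
This matrix is symmetric and doubly stochastic, and $\mW\preceq\hW(\sigma)\preceq\mI$. We write $\overline{\mW}=\E\hW$, $\Wsq=\E\hW^2$ and $\rho=\lambda_2(\Wsq)$.

Let the columns of $\mX^{(t)}$ be the local models $\xx_i^{(t)}$, and let those of $\partial F(\mX^{(t)},\boldsymbol\xi^{(t)})$ be the stochastic gradients. As in \cite{zhai}, the update with learning rate $\lambda$ is
\begin{equation}\label{eq:alg}
\mX^{(t+1)}=\mX^{(t)}\hW^{(t)}-\lambda\,\partial F(\mX^{(t)},\boldsymbol\xi^{(t)}).
\end{equation}
We measure the error at the average model $\bar\xx^{(t)}=\mX^{(t)}\one/M$ and at the local models:
\[
\cE_T=\frac1T\sum_{t<T}\E\|\nabla f(\bar\xx^{(t)})\|^2,\qquad
\cE_T^{\rm loc}=\frac1{MT}\sum_{t<T}\sum_{i=1}^M\E\|\nabla f(\xx_i^{(t)})\|^2.
\]
Disagreement is propagated by $\mPhi_{s,t}=\mPi\hW^{(s)}\cdots\hW^{(t-1)}$, with $\mPhi_{t,t}=\mPi$.

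\section{Convergence Analysis}
\subsection{Assumptions and Upper Bound}
\begin{assumption}[Markov channel]\label{as:ch}
The process $(\sigma_t)$ is a stationary Markov chain on a finite set $\Sigma$, with kernel $K$ and stationary law $\pi>0$.
\end{assumption}

Let $\mathcal H$ be the space of functions $u:\Sigma\to\one^\perp\subset\mathbb R^M$, with inner product $\langle u,u'\rangle=\E_\pi[u\tp u']$ and norm $\|\cdot\|_\pi$. Vectors in $\one^\perp$ are identified with constant functions. Define
\[
(Ku)(\sigma)=\E[u(\sigma_1)\mid\sigma_0=\sigma],\qquad (\cC u)(\sigma)=\hW(\sigma)(Ku)(\sigma),\qquad \cA=I-\cC^*\cC .
\]

\begin{assumption}[Mixing]\label{as:mix}
$\|\cC\|_{\op}<1$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:sm}
Each $\nabla f_i$ is $\omega$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
The samples are independent across devices and rounds, and independent of the channel. The stochastic gradients are unbiased, and for all $\xx$ and $i$,
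\[
\E\|\nabla F(\xx,\xi_i)-\nabla f_i(\xx)\|^2\le\alpha^2,\qquad \frac1M\sum_{j=1}^M\|\nabla f_j(\xx)-\nabla f(\xx)\|^2\le\beta^2.
\]
\end{assumption}

Assumptions \ref{as:sm} and \ref{as:var} are those used in \cite{zhai}. We call the channel \emph{memoryless} if the states $\sigma_t$ are independent. In that case $\cC^*\cC u=\Wsq\,\E u$, so Assumption~\ref{as:mix} is exactly the condition $\rho<1$ of \cite{zhai}.

Let $\tau_1\ge\tau_2\ge\cdots\ge1$ be the eigenvalues of $\cA^{-1}$, which we call the \emph{relaxation times}. Let $\rho_*=\max_\sigma\|\E[\mPi(\hW^{(1)})^2\mid\sigma_0=\sigma]\|_{\op}$ be the one-round contraction factor from the worst state. Our two network parameters are
\begin{equation}\label{eq:par}
\kappa=\frac1M\sum_{j=1}^{M-1}\tau_j,\qquad
\theta=\min\Bigg\{\sum_{j=1}^{M-1}\frac{\tau_j}{j},\ \frac1{2(1-\rho_*)}\Bigg\}.
\end{equation}
The second entry of the minimum comes from the usual contraction argument. It is infinite when some state, such as a deep fade, surely isolates a device in the next round. The first entry is always at most $(1+\ln M)\tau_1$, and it is $\mathcal O(\tau_1)$ when $\tau_j/\tau_1$ decays polynomially in $j$. The following theorem is proved in Appendix~\ref{app:up}.

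\begin{theorem}\label{thm:up}
Under Assumptions \ref{as:ch}--\ref{as:var}, if $0<\lambda\le1/(14\omega\theta)$, then for every $T\ge1$,
\begin{equation}\label{eq:up}
\cE_T\le\frac{2\Delta}{\lambda T}+\frac{\lambda\omega\alpha^2}{M}+\lambda^2\omega^2\big(16\kappa\alpha^2+392\,\theta^2\beta^2\big).
\end{equation}
Moreover, $\cE_T^{\rm loc}$ is at most four times the right-hand side.
\end{theorem}

Put $V=\kappa\alpha^2+\theta^2\beta^2$. Taking $\lambda\omega$ to be the least of $1/(14\theta)$, $(M\omega\Delta/(\alpha^2T))^{1/2}$ and $(\omega\Delta/(VT))^{1/3}$ bounds both errors by a constant times
\begin{equation}\label{eq:rate}
\sqrt{\frac{\omega\Delta\alpha^2}{MT}}+V^{1/3}\Big(\frac{\omega\Delta}{T}\Big)^{2/3}+\frac{\omega\Delta\theta}{T}.
\end{equation}

\begin{remark}
For a memoryless channel, $\tau_j$ equals $\tau_j^0:=1/(1-\lambda_{j+1}(\Wsq))$ and $\theta=1/(2(1-\rho))$. Theorem 1 of \cite{zhai} requires $\lambda\omega<(1-\sqrt\rho)/(6\sqrt M)$, and its bound is at least
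\[
\frac{2\Delta}{\lambda T}+\frac{\lambda\omega\alpha^2}{M}+\frac{2M\lambda^2\omega^2(\alpha^2+9\beta^2)}{(1-\sqrt\rho)^2}.
\]
Theorem~\ref{thm:up} allows $\lambda\omega\le(1-\rho)/7$, removes the factor $M$, and reduces the noise coefficient to $\mathcal O(\kappa)$. The analysis of \cite{koloskova} already avoids the factor $M$, but has $\tau_1^0$ in place of the average $\kappa$. For perfectly reliable links, \eqref{eq:rate} is the non-convex rate of \cite{takezawa}, up to additive constants in $\kappa$ and $\theta$ that arise because \cite{takezawa} mixes after the gradient step.
\end{remark}

To quantify memory, let $r$ be the norm of $K$ on the mean-zero functions in $L^2(\pi)$, and call $\tc=1/(1-r^2)$ the \emph{correlation time}. The next two propositions are proved in Appendix~\ref{app:spec}.

\begin{proposition}\label{pr:mem}
Under Assumption~\ref{as:ch}, if $r<1$ and $\rho<1$, then Assumption~\ref{as:mix} holds, and
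\[
\tau_j^0\le\tau_j\le\tc(\tau_j^0+1),\qquad 1\le j<M.
\]
\end{proposition}

Thus memory multiplies each relaxation time by at most $2\tc$, whatever the dependence among links. For the relaxation time of a walker on independent two-state links, an analogous comparison is in \cite[Theorem 1.6]{hermon}.

\subsection{Lower Bound}
We call the system \emph{positive} if $\mW\succeq0$, $r<1$, and $K$ is self-adjoint and positive semidefinite on $L^2(\pi)$. The conditions on $K$ hold for memoryless channels and for every irreducible reversible continuous-time channel sampled once per round. We call the system \emph{symmetric} if a transitive group of permutations of the devices preserves the law of the process $(\hW^{(t)})$. Define
\[
\mG=\sum_{k\ge0}\E\mPhi_{0,k},\qquad \kappa_0=\frac{\Tr\mG}{M},\qquad \theta_0=\|\mG\|_{\op}.
\]

\begin{proposition}\label{pr:green}
For a positive system under Assumptions \ref{as:ch} and \ref{as:mix}, every $\E\mPhi_{0,k}$ is symmetric positive semidefinite, and
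\[
\tfrac12\lambda_j(\mG)\le\tau_j\le\lambda_j(\mG)+\tc,\qquad 1\le j<M.
\]
In particular, $\kappa\le\kappa_0+\tc$ and $\theta\le(1+\ln M)(\theta_0+\tc)$.
\end{proposition}

In the memoryless case $\mG=(\mI-\overline{\mW})^\dagger$. Proposition~\ref{pr:green} is therefore a counterpart, for finite $M$ and for channels with memory, of the large-$M$ passage from $\Wsq$ to $\overline{\mW}$ in \cite{zhai}. The lower bound is proved in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
For every $A\ge1$ there are $c,C>0$ with the following property. Fix a positive system that satisfies Assumptions \ref{as:ch} and \ref{as:mix} and $\tc\le A\kappa_0$. Let $\omega,\Delta,\lambda>0$, $\alpha,\beta\ge0$ and $T\ge C\theta^2/\theta_0$, and put $\eta=\min\{\lambda\omega,\theta_0/\theta^2\}$. Then some one-dimensional problem with initial gap at most $\Delta$ satisfies Assumptions \ref{as:sm} and \ref{as:var} and has
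\begin{equation}\label{eq:low}
\cE_T^{\rm loc}\ge c\min\Big\{\omega\Delta,\ \frac{\Delta}{\lambda T}+\frac{\eta\alpha^2}{M}+\eta^2\big(\kappa_0\alpha^2+\theta_0^2\beta^2\big)\Big\}.
\end{equation}
If the system is symmetric, the same statement holds for $\cE_T$.
\end{theorem}

\begin{remark}\label{rem:tight}
Under these hypotheses, $\kappa\asymp\kappa_0$ and $\theta=\mathcal O(\theta_0\log M)$. Suppose that $\theta=\mathcal O(\theta_0)$, that \eqref{eq:rate} is below a small constant times $\omega\Delta$, and that its last term is not the largest. Then \emph{no constant learning rate improves on \eqref{eq:rate} by more than a constant factor}. For $\lambda\omega\le\theta_0/\theta^2$, this follows from \eqref{eq:low} and the AM--GM inequality. For larger $\lambda$, \eqref{eq:low} is at least of order $\min\{\omega\Delta,B\}$, where $B=\alpha^2/(M\theta)+V/\theta^2$. If $x$ is the last term of \eqref{eq:rate}, the other two are at most $\sqrt{xB}$ and $x^{2/3}B^{1/3}$. Hence $x\le B$, and \eqref{eq:rate} is at most $3B$.
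\end{remark}

\section{Aggregation Weight Optimization}
\subsection{Convexity of the Bound}
The weights enter \eqref{eq:up} only through $\kappa$ and $\theta$.

\begin{proposition}\label{pr:cvx}
On the set of weights that satisfy Assumption~\ref{as:mix}, $\kappa$ and both entries of the minimum in \eqref{eq:par} are convex functions of $\mW$.
\end{proposition}
\begin{proof}
The operator $\cC$ is affine in $\mW$. So the set is convex, $\cA$ is concave in the semidefinite order, and $\cA^{-1}$ is convex. By Ky Fan's maximum principle, every partial sum $\tau_1+\dots+\tau_n$ is convex. Both $\kappa$ and $\sum_j\tau_j/j$ are nonnegative combinations of these sums. Finally, $\rho_*$ is a maximum of convex quadratic functions of $\mW$, and $x\mapsto1/(1-x)$ is convex and increasing.
\end{proof}

Minimizing the last term of \eqref{eq:up} therefore amounts to two convex programs, one for each entry. For memoryless consensus, convexity of the mean-square rate was shown in \cite{jakovetic}.

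\subsection{Surrogate Objective Function}
The state space can be exponentially large. For independent links, the following result, proved in Appendix~\ref{app:spec}, replaces $\cA$ by an $M\times M$ Laplacian.

\begin{proposition}\label{pr:series}
Let $\mW\succeq0$, and let the links be driven by independent stationary chains, with norm $r_e<1$ on mean-zero functions for link $e$. Suppose that the links with $p_ew_e>0$ form a connected graph. For these links define
\begin{equation}\label{eq:series}
\frac1{c_e}=\frac1{p_ew_e}+\frac{2(1-p_e)r_e^2}{p_e(1-r_e^2)},\qquad \mL_c=\sum_ec_e\dd_e\dd_e\tp .
\end{equation}
Then Assumption~\ref{as:mix} holds, and $\tau_j\le\lambda_j(\mL_c^\dagger)+\tc$ for $j<M$.
\end{proposition}

Memory thus acts as a resistance in series with the link, which no choice of $w_e$ can remove. Each $c_e$ depends only on its own link and is concave in $w_e$. Substituting $\lambda_j(\mL_c^\dagger)+\tc$ for $\tau_j$ in $\kappa$ and $\sum_j\tau_j/j$ gives convex upper bounds, by the proof of Proposition~\ref{pr:cvx}.

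If all $w_e\le1/\tc$, as happens in dense networks with small weights, then $\mL_c\succeq\frac13(\mI-\overline{\mW})\succeq\frac16(\mI-\Wsq)$. In that case $\tau_j\le6\tau_j^0+\tc$, so the cost of memory is only additive.

\section{Examples}
A \emph{Gilbert--Elliott} (GE) link keeps its state with probability $r<1$. Otherwise it is redrawn, and is up with probability $p\in(0,1)$. Its mean outage length is $\ell=1/(p(1-r))\ge\tc$. Products of such chains have self-adjoint positive semidefinite kernels.

\subsection{Independent and Common Outages}
The following proposition is proved in Appendix~\ref{app:ex}.

\begin{proposition}\label{pr:ex}
Let a connected graph have maximum degree $d\ge2$ and Laplacian $\mL$, with nonzero eigenvalues $\nu_1\le\dots\le\nu_{M-1}$. Let $\mW=\mI-\mL/(2d)$.

(a) For independent GE links with $p\le1/(2d-2)$ and any $r<1$, with constants depending only on $d$,
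\[
\kappa\asymp\kappa_0\asymp\frac{\ell}{M}\sum_{j<M}\frac1{\nu_j},\qquad \theta\asymp\theta_0\asymp\frac{\ell}{\nu_1},\qquad \tc=\mathcal O(\kappa_0).
\]

(b) If all links follow one common GE chain, then $\mG=p^{-1}(\mI-\mW)^\dagger+(1-p)r\ell\,\mPi$.
\end{proposition}

On a ring, $\nu_j\asymp j^2/M^2$. For $p=1/2$ and $\ell\le M$, Propositions \ref{pr:green} and \ref{pr:ex} give the following orders.
\begin{center}
\begin{tabular}{lccc}
\toprule
Channel & $\kappa\asymp\kappa_0$ & $\theta\asymp\theta_0$ & $1/(1-\rho_*)$\\
\midrule
Independent memoryless links & $M$ & $M^2$ & $M^2$\\
Independent GE links & $\ell M$ & $\ell M^2$ & $\ell M^2$\\
Common GE outages & $M$ & $M^2$ & $\ell M^2$\\
\bottomrule
\end{tabular}
\end{center}
In every row, \eqref{eq:rate} is tight for both error criteria in the sense of Remark~\ref{rem:tight}. The first two rows have the same $\Wsq$, and the last two have the same law for each single link. Neither description therefore determines the rate. A one-round contraction argument would use the last column for both $\kappa$ and $\theta$. In the third row it would lose factors $\ell M$ and $\ell^2$ in the noise and heterogeneity coefficients.

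\subsection{The Cost of Ignoring Memory}
Take the complete graph with $p_e=1/2$ for all $e$. Let the links of a spanning cubic expander be independent and memoryless. Let all other links follow one independent GE chain with $r=1-1/M$. Since $\overline{\mW}=(\mI+\mW)/2$, the objective $\lambda_2(\overline{\mW})$ of \cite{zhai} is minimized over $\mW\succeq0$ by $\mW=\one\one\tp/M$.

For $k\le M/6$, the GE links stay down for $k$ rounds with probability at least $1/3$. On this event, each diagonal entry of $\hW^{(0)}\cdots\hW^{(k-1)}$ is at least $(1-3/M)^k\ge1/2$. So $\Tr\E\mPhi_{0,k}\ge M/6-1$. The later terms of $\Tr\mG$ are nonnegative, and hence $\theta_0\ge\kappa_0=\Omega(M)$ for large $M$. Since $\tc\le M$, Theorem~\ref{thm:low} applies, with network coefficient $\Omega(M\alpha^2+M^2\beta^2)$.

Now put weight $1/6$ on the expander links and zero on the others. The GE state can then be dropped from the channel, and Theorem~\ref{thm:up} has network coefficient $\mathcal O(\alpha^2+\beta^2)$.

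\section{Conclusions}
We bounded the error of DSGD over correlated Markov links by two sums of relaxation times, proved lower bounds for individual channels, and obtained convex objectives for the aggregation weights. The upper bound needs neither reversibility nor positivity. The lower bound concerns the update \eqref{eq:alg} with a constant learning rate. It needs positivity and $\tc=\mathcal O(\kappa_0)$, and also symmetry when the error is measured at the average model. We do not know whether the logarithmic gap between $\theta$ and $\theta_0$ can be closed in general.

\appendices
\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
We use the second-moment operator of Markov jump linear systems \cite{costa}. The passage to $\cC^*\cC$ is Fill's multiplicative reversibilization \cite{fill}, and the integration of \eqref{eq:nash} follows the pattern of spectral-profile bounds \cite{goel}. Isolating the noise in the unrolled recursion is as in \cite{lian,takezawa}.

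If $\theta=\sum_j\tau_j/j$, let $\Gamma$ be the set of functions $g:\Sigma\to[0,\infty)$ with $\|g\|_\pi\le1$. Otherwise let $\Gamma=\{1\}$. For a random matrix $\mY$, define
\[
\|\mY\|_{(t)}=\sup_{g\in\Gamma}\big(\E[g(\sigma_t)\|\mY\|^2]\big)^{1/2}.
\]
This is a norm, and it is monotone in the random variable $\|\mY\|$. It is at least $(\E\|\mY\|^2)^{1/2}$, and equals $\|\mY\|$ for deterministic $\mY$.

\begin{lemma}\label{lem:key}
(a) For all $g\in\Gamma$ and all $t$, we have $\sum_{s<t}\E[g(\sigma_t)\|\mPhi_{s+1,t}\|^2]\le2M\kappa$.

(b) There are $b_k\ge0$ with $\sum_{k\ge0}b_k\le7\theta$ such that
\[
\|\mY\mPhi_{s+1,t}\|_{(t)}\le b_{t-s-1}\|\mY\|_{(s)}
\]
whenever $s<t$ and $\mY$ is a function of $\sigma_0,\dots,\sigma_s$ and the data samples.
\end{lemma}

\begin{proof}
Write $\cQ(u)=\langle u,\cA u\rangle=\|u\|_\pi^2-\|\cC u\|_\pi^2$. We apply the operators, the inner product and $\cQ$ to matrix-valued functions column by column. Put $\cT\mQ=\hW(K\mQ)\hW=(\cC\mQ)\hW$. Since $\|\hW\|_{\op}\le1$,
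\begin{equation}\label{eq:diss}
\|\mQ\|_\pi^2-\|\cT\mQ\|_\pi^2\ge\cQ(\mQ).
\end{equation}
Fix $g\in\Gamma$ and let $\mQ_k=\cT^k(g\mPi)$. By the Markov property,
\begin{equation}\label{eq:Qk}
\mQ_k(\sigma)=\E\big[g(\sigma_k)\mPhi_{0,k}\mPhi_{0,k}\tp\mid\sigma_0=\sigma\big].
\end{equation}

(a) The series $\mU=\sum_{k\ge0}\mQ_k$ converges by Assumption~\ref{as:mix}, and $\cT\mU=\mU-g\mPi$. So \eqref{eq:diss} gives $\cQ(\mU)\le2\langle\mU,g\mPi\rangle$.

Let $\vv_1,\dots,\vv_{M-1}$ be an orthonormal basis of $\one^\perp$. For $g'\in\Gamma$, the functions $g'\vv_j$ are orthogonal and have norm at most one. The Cauchy--Schwarz inequality and Ky Fan's principle give
\[
\langle\mU,g'\mPi\rangle^2\le\cQ(\mU)\sum_{j<M}\langle g'\vv_j,\cA^{-1}(g'\vv_j)\rangle\le M\kappa\,\cQ(\mU).
\]
The choice $g'=g$ yields $\cQ(\mU)\le4M\kappa$. The choice $g'=1$ then yields $\sum_k\E\Tr\mQ_k\le2M\kappa$. By \eqref{eq:Qk} and stationarity, this proves (a).

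(b) Suppose first that $\Gamma=\{1\}$. Conditioning one round at a time shows that $b_k=\rho_*^{k/2}$ works, and $\sum_kb_k\le2/(1-\rho_*)=4\theta$.

Now let $\theta=\sum_j\tau_j/j$. Put $q_k(\sigma)=\|\mQ_k(\sigma)\|_{\op}$ and $h_k=\|\mQ_k\|_\pi^2\le M-1$. By \eqref{eq:Qk}, $q_k\le K^kg$, so
\[
\|q_k\|_\pi^2\le\min\{1,h_k\}.
\]
Let $(\phi_j)$ be an orthonormal basis of $\mathcal H$ with $\cA\phi_j=\phi_j/\tau_j$. The total weight of the columns of $\mQ_k$ on $\phi_j$ is
\[
a_j=\sum_{i=1}^M\langle\phi_j,\mQ_k\mathbf e_i\rangle^2=\|\E[\mQ_k\phi_j]\|^2\le\|q_k\|_\pi^2\le1 .
\]
Also $\sum_ja_j=h_k$ and $\sum_ja_j/\tau_j=\cQ(\mQ_k)$. Under these constraints, the last sum is smallest when the slowest modes are filled first. With \eqref{eq:diss}, this gives
\begin{equation}\label{eq:nash}
h_k-h_{k+1}\ge\psi(h_k),\qquad \psi(h)=\int_0^h\frac{dx}{\tau_{\lceil x\rceil}} .
\end{equation}
Since $\psi$ is increasing, $\int_{h_{k+1}}^{h_k}dh/\psi(h)\ge1$ while $h_k>0$. The inequality between harmonic and arithmetic means, and $\sum_{j\ge i}j^{-2}\le2/i$, give
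\[
\int_1^{M-1}\frac{dh}{\psi(h)}\le\sum_{j<M}\frac1{\psi(j)}\le\sum_{j<M}\frac1{j^2}\sum_{i\le j}\tau_i\le2\theta .
\]
On $[0,1]$ we have $\psi(h)=h/\tau_1$. Hence $k\le2\theta+\tau_1\max\{0,\ln(1/h_k)\}$, and so $h_k\le e^{-(k-2\theta)/\tau_1}$ for $k>2\theta$. It follows that $\|q_k\|_\pi\le b_k^2$, where
\[
b_k=\min\{1,e^{-(k-2\theta)/(4\tau_1)}\},\qquad \sum_{k\ge0}b_k\le1+2\theta+4\tau_1\le7\theta .
\]
Finally, let $k=t-s-1$. Conditioning on the data and on the channel up to time $s+1$, and then up to time $s$, gives
\[
\E[g(\sigma_t)\|\mY\mPhi_{s+1,t}\|^2]=\E\Tr\big(\mY\mQ_k(\sigma_{s+1})\mY\tp\big)\le\E[(Kq_k)(\sigma_s)\|\mY\|^2]\le b_k^2\|\mY\|_{(s)}^2 .
\]
Taking the supremum over $g$ proves (b).
\end{proof}

We now bound the disagreement $\mZ_t=\mX^{(t)}\mPi$. Let $\partial f(\mX)$ have columns $\nabla f_i(\xx_i)$, and let $\mN_t=\partial F(\mX^{(t)},\boldsymbol\xi^{(t)})-\partial f(\mX^{(t)})$. Since $\mZ_0=0$,
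\begin{equation}\label{eq:unroll}
\mZ_t=-\lambda\sum_{s<t}\mN_s\mPhi_{s+1,t}-\lambda\sum_{s<t}\partial f(\mX^{(s)})\mPi\,\mPhi_{s+1,t}.
\end{equation}
Given the whole channel path, the columns of all the matrices $\mN_s$ are mutually orthogonal in $L^2$ and have second moment at most $\alpha^2$. The conditional second moment of $\sum_{s<t}\mN_s\mPhi_{s+1,t}$ is therefore at most $\alpha^2\sum_{s<t}\|\mPhi_{s+1,t}\|^2$. By Lemma~\ref{lem:key}(a), the norm $\|\cdot\|_{(t)}$ of this sum is at most $\alpha\sqrt{2M\kappa}$.

Comparing with the gradients at $\bar\xx^{(s)}$ gives $\|\partial f(\mX^{(s)})\mPi\|\le\sqrt M\beta+\omega\|\mZ_s\|$. Let $z=\max_{t\le T}\|\mZ_t\|_{(t)}$, which is finite because $\Sigma$ is finite and the iterates have finite second moments. Lemma~\ref{lem:key}(b) yields
\[
z\le\lambda\alpha\sqrt{2M\kappa}+7\lambda\theta(\sqrt M\beta+\omega z).
\]
Since $7\lambda\omega\theta\le1/2$,
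\begin{equation}\label{eq:z}
z\le2\lambda\sqrt M\big(\alpha\sqrt{2\kappa}+7\theta\beta\big),\qquad \frac{\E\|\mZ_t\|^2}{M}\le\lambda^2\big(16\kappa\alpha^2+392\,\theta^2\beta^2\big).
\end{equation}

Mixing preserves the average model. Put $\mathbf g_t=\partial f(\mX^{(t)})\one/M$, so that $\|\mathbf g_t-\nabla f(\bar\xx^{(t)})\|^2\le\omega^2\|\mZ_t\|^2/M$. Since $\theta\ge1/2$, we have $\lambda\omega\le1$. By smoothness,
\begin{align*}
\E f(\bar\xx^{(t+1)})-\E f(\bar\xx^{(t)})
&\le-\lambda\E[\nabla f(\bar\xx^{(t)})\tp\mathbf g_t]+\frac{\omega\lambda^2}{2}\Big(\E\|\mathbf g_t\|^2+\frac{\alpha^2}{M}\Big)\\
&\le-\frac\lambda2\E\|\nabla f(\bar\xx^{(t)})\|^2+\frac{\lambda\omega^2}{2M}\E\|\mZ_t\|^2+\frac{\omega\lambda^2\alpha^2}{2M}.
\end{align*}
Summing over $t<T$ and using \eqref{eq:z} proves \eqref{eq:up}. The claim for the local models follows from $\cE_T^{\rm loc}\le2\cE_T+2\omega^2z^2/M$.

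\section{Proofs of Propositions \ref{pr:mem}, \ref{pr:green} and \ref{pr:series}}\label{app:spec}
For $u\in\mathcal H$, put $\bar u=\E u$ and $\Var u=\|u-\bar u\|_\pi^2$. Split $\cQ(u)=\cQ_1+\cQ_2$ into the nonnegative parts
\[
\cQ_1=\Var u-\Var Ku,\qquad \cQ_2=\langle Ku,(\mI-\hW^2)Ku\rangle .
\]
Since $\Var Ku\le r^2\Var u$,
\begin{equation}\label{eq:var}
\Var u\le\tc\cQ_1,\qquad \Var Ku\le(\tc-1)\cQ_1 .
\end{equation}

\begin{lemma}\label{lem:cmp}
Let $r<1$, and let $\mL\succeq0$ have kernel spanned by $\one$. If $\bar u\tp\mL\bar u\le\cQ(u)$ for all $u\in\mathcal H$, then Assumption~\ref{as:mix} holds, and $\tau_j\le\lambda_j(\mL^\dagger)+\tc$ for $j<M$.
\end{lemma}
\begin{proof}
Require $\bar u$ to be orthogonal to the top $j-1$ eigenvectors of $\mL^\dagger$. On this subspace of codimension $j-1$,
\[
\|u\|_\pi^2=\|\bar u\|^2+\Var u\le(\lambda_j(\mL^\dagger)+\tc)\cQ(u).
\]
The case $j=1$ gives Assumption~\ref{as:mix}, and the Courant--Fischer theorem gives the bounds.
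\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:mem}]
Apply the triangle inequality in the seminorm defined by $\mI-\hW^2\preceq\mI$, followed by \eqref{eq:var} and Cauchy--Schwarz:
\[
\big(\bar u\tp(\mI-\Wsq)\bar u\big)^{1/2}\le\sqrt{\cQ_2}+\sqrt{\Var Ku}\le\sqrt{\tc\cQ(u)} .
\]
Lemma~\ref{lem:cmp} with $\mL=(\mI-\Wsq)/\tc$ gives the upper bound. On constant functions, $\cQ(\vv)=\vv\tp(\mI-\Wsq)\vv$. Interlacing then gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:green}]
The operator $\cB=K^{1/2}\hW K^{1/2}$ satisfies $0\preceq\cB\preceq K$ and has the same spectrum as $\cC$. Since $K^{1/2}$ fixes constants, for $\vv,\vv'\in\one^\perp$ we have
\begin{equation}\label{eq:B}
(\vv')\tp(\E\mPhi_{0,k})\vv=\langle\vv',\cC^k\vv\rangle=\langle\vv',\cB^k\vv\rangle,\qquad (\vv')\tp\mG\vv=\langle\vv',(I-\cB)^{-1}\vv\rangle .
\end{equation}
This proves the first claim and $\mG\succeq\mPi$.

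Given $u\in\mathcal H$, put $a=K^{1/2}u$. Because $K\preceq I$ and $\hW^2\preceq\hW$,
\[
\langle a,(I-\cB)a\rangle=\langle u,Ku\rangle-\langle Ku,\hW Ku\rangle\le\cQ(u).
\]
Hence $(\vv\tp\bar u)^2=\langle\vv,a\rangle^2\le(\vv\tp\mG\vv)\cQ(u)$. Taking $\vv=\mG^\dagger\bar u$ gives $\bar u\tp\mG^\dagger\bar u\le\cQ(u)$, and Lemma~\ref{lem:cmp} yields the upper bound.

For the lower bound, let $u=(I-\cC)^{-1}\vv$. Then $\langle u,\vv\rangle=\vv\tp\mG\vv$ and $\cQ(u)=\|u\|_\pi^2-\|u-\vv\|_\pi^2\le2\langle u,\vv\rangle$. Also $\langle u,\vv\rangle^2\le\cQ(u)\langle\vv,\cA^{-1}\vv\rangle$. So $\vv\tp\mG\vv\le2\langle\vv,\cA^{-1}\vv\rangle$, and interlacing finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:series}]
Here $r=\max_er_e<1$. Let $u_e$ be the conditional expectation of $u-\bar u$ given the state of link $e$. The product kernel $K$ preserves the orthogonal decomposition of $\mathcal H$ into constants, mean-zero functions of each single link, and the remainder. Hence $\cQ_1\ge\sum_e(1-r_e^2)\|u_e\|_\pi^2$.

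Put $m_e=\E[Ku\mid s_e=1]$. Since $\mI-\hW^2\succeq\mI-\hW$, Jensen's inequality gives $\cQ_2\ge\sum_ep_ew_e(\dd_e\tp m_e)^2$. Moreover, $m_e-\bar u=\E[(s_e-p_e)Ku_e]/p_e$, so
\[
\|m_e-\bar u\|^2\le\frac{1-p_e}{p_e}\,r_e^2\|u_e\|_\pi^2 .
\]
As $\|\dd_e\|^2=2$, Cauchy--Schwarz and \eqref{eq:series} give
\[
c_e(\dd_e\tp\bar u)^2\le p_ew_e(\dd_e\tp m_e)^2+(1-r_e^2)\|u_e\|_\pi^2 .
\]
Sum over $e$ and apply Lemma~\ref{lem:cmp}.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
It suffices to give a separate problem for each of the four summands in \eqref{eq:low}. All constants depend only on $A$. We use $1\le\theta_0\le7\theta$, where the second inequality follows from Lemma~\ref{lem:key}(b) with deterministic $\mY$.

\textit{1) Optimization term.} Take $f_i(x)=\mu x^2/2$ without noise, with $\mu=\min\{\omega,1/(2\lambda T)\}$ and $x^{(0)}=\sqrt{2\Delta/\mu}$. For $t<T$, the squared gradient is $2\mu\Delta(1-\lambda\mu)^{2t}\ge\mu\Delta/2$.

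If $T<C/\eta$, the hypothesis on $T$ forces $\eta=\lambda\omega$. Then $\mu\Delta$ is of order $\omega\Delta$, and the theorem holds. So assume $T\ge C/\eta$. In the remaining problems, $x^{(0)}=0$ is the minimizer of $f$, and we reset $\mu=\epsilon/\lambda\le\omega$, where $\epsilon=c_1\eta$. The constant $c_1\le1/98$ is fixed below. Note that $\epsilon\theta\le7c_1\le1/14$.

\textit{2) Variance term.} Take $f_i(x)=\mu x^2/2$ with independent additive $\mathcal N(0,\alpha^2)$ gradient noise. For $t\ge1/\epsilon$,
\[
\E f'(\bar x^{(t)})^2=\frac{\epsilon^2\alpha^2}{M}\sum_{k<t}(1-\epsilon)^{2k}\ge\frac{\epsilon\alpha^2}{4M}.
\]
By Jensen's inequality, the error at the local models is at least as large.

\textit{3) Network terms.} We use a piecewise quadratic loss, as in the lower bounds for local SGD \cite{woodworth,glasgow}. Let
\[
f'(x)=\frac\mu4(3x+|x|),\qquad f_i(x)=f(x)+h_ix,\qquad \mathbf h\perp\one .
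\]
These functions are $\mu$-smooth, and $|f'(x)|\ge\mu|x|/2$. We consider two problems, each with a target scale $a$.
\begin{itemize}
\item \emph{Noise:} $\mathbf h=0$, the noise is as in step 2, and $a=\alpha\sqrt{\kappa_0}$.
\item \emph{Heterogeneity:} there is no noise, $\mathbf h=\beta\sqrt M\vv_*$ for a unit top eigenvector $\vv_*$ of $\mG$, and $a=\beta\theta_0$.
\end{itemize}
In a symmetric system we choose $\vv_*$ with $\|\vv_*\|_1\ge\frac34\sqrt M$. This is possible because the projector onto the top eigenspace has constant diagonal. Indeed, a standard Gaussian vector $\zeta$ in that eigenspace then has coordinates of equal variance, so $\E\|\zeta\|_1\ge\frac34\sqrt{M\E\|\zeta\|^2}\ge\frac34\sqrt M\,\E\|\zeta\|$.

Let $\mY_t=-\lambda\sum_{s<t}(\mN_s+\mathbf h\tp)\mPhi_{s+1,t}$. By \eqref{eq:unroll}, $\mZ_t-\mY_t=-\lambda\sum_{s<t}f'(\mX^{(s)})\mPi\mPhi_{s+1,t}$, and $\|f'(\mX^{(s)})\mPi\|\le\mu\|\mZ_s\|$. Apply Lemma~\ref{lem:key}(b) and \eqref{eq:z}, with smoothness $\mu$ and with $\beta$ or $\alpha$ set to zero. Since $\kappa\le(1+A)\kappa_0$ and $\epsilon\theta^2\le c_1\theta_0$, in both problems
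\begin{equation}\label{eq:pert}
(\E\|\mZ_t-\mY_t\|^2)^{1/2}\le7\epsilon\theta z\le98\sqrt{2(1+A)}\;c_1\lambda a\sqrt M .
\end{equation}

Put $t_0=\lceil4(\theta_0+2\tc)\rceil$. We claim that there is $c_2>0$, independent of $c_1$, such that for $t\ge t_0$,
\begin{equation}\label{eq:Y}
\E\|\mY_t\|^2\ge c_2^2\lambda^2a^2M,\qquad\text{and, in a symmetric system,}\qquad \E\|\mY_t\|_1\ge c_2\lambda aM .
\end{equation}
By Jensen's inequality, it suffices to prove this for the average over the channel, $\widetilde\mY_t=-\lambda\sum_{s<t}(\mN_s+\mathbf h\tp)\E\mPhi_{s+1,t}$.

For a unit vector $\vv\perp\one$, put $y_k=\vv\tp(\E\mPhi_{0,k})\vv\ge0$ and $u=(I-\cB)^{-1}\vv$. By \eqref{eq:B}, $\bar u=\mG\vv$ and $\vv\tp\mG\vv=\langle u,(I-\cB)u\rangle\ge(1-r)\Var u$. Hence
\begin{equation}\label{eq:tail}
\sum_{k\ge0}(k+1)y_k=\|u\|_\pi^2\le\|\mG\vv\|^2+2\tc\,\vv\tp\mG\vv .
\end{equation}
In particular, $\|\sum_{k\ge t}\E\mPhi_{0,k}\|_{\op}\le\theta_0(\theta_0+2\tc)/t\le\theta_0/4$ for $t\ge t_0$. In the heterogeneity problem, this gives $\widetilde\mY_t=-\lambda a\sqrt M(\vv_*+\boldsymbol\delta)\tp$ with $\|\boldsymbol\delta\|\le1/4$. So \eqref{eq:Y} holds with $c_2=1/2$.

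For the noise problem, let $\vv$ be an eigenvector of $\mG$ with eigenvalue $\gamma=\sum_ky_k$. By \eqref{eq:tail}, the indices with $k+1\le2(\gamma+2\tc)$ carry at least half of this sum. Cauchy--Schwarz then gives $\sum_{k<t_0}y_k^2\ge\gamma^2/(8(\gamma+2\tc))$. Summing over an eigenbasis and using Cauchy--Schwarz again,
\[
\sum_{k<t_0}\|\E\mPhi_{0,k}\|^2\ge\frac18\sum_{j<M}\frac{\lambda_j(\mG)^2}{\lambda_j(\mG)+2\tc}\ge\frac{M\kappa_0^2}{8(\kappa_0+2\tc)}\ge\frac{M\kappa_0}{8(1+2A)} .
\]
The vector $\widetilde\mY_t$ is centered Gaussian with total variance $\lambda^2\alpha^2\sum_{k<t}\|\E\mPhi_{0,k}\|^2$. In a symmetric system its coordinates have equal variances. This proves \eqref{eq:Y}.

Now fix $c_1$ so that the right-hand side of \eqref{eq:pert} is at most $c_2\lambda a\sqrt M/2$. Then for $t\ge t_0$,
\[
\frac1M\sum_i\E f'(x_i^{(t)})^2\ge\frac{\mu^2}{4M}\E\|\mZ_t\|^2\ge\frac{c_2^2\epsilon^2a^2}{16}.
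\]

\textit{4) The average model.} In a symmetric system, \eqref{eq:pert} and \eqref{eq:Y} give
\[
m_t:=\frac{\E\|\mX^{(t)}\|_1}{M}\ge\frac{\E\|\mZ_t\|_1}{2M}\ge\frac{c_2\lambda a}{4},\qquad t\ge t_0 .
\]
Averaging \eqref{eq:alg} gives $\E\bar x^{(t+1)}=(1-3\epsilon/4)\E\bar x^{(t)}-\epsilon m_t/4$. Hence, for $t\ge t_0+1/\epsilon$,
\[
-\E\bar x^{(t)}=\frac\epsilon4\sum_{s<t}(1-3\epsilon/4)^{t-1-s}m_s\ge\frac{c_2\lambda a}{24},\qquad \E f'(\bar x^{(t)})^2\ge\Big(\frac{c_2\epsilon a}{48}\Big)^2 .
\]

Finally, $\tc\le A\theta_0$ and $\theta_0\le49\theta^2/\theta_0\le49/\eta$, so $t_0+1/\epsilon=\mathcal O(1/\eta)$. For large enough $C$, the estimates in steps 2--4 hold in at least half of the $T$ rounds. This proves the theorem.

\section{Proof of Proposition~\ref{pr:ex}}\label{app:ex}
In both parts the system is positive, and Assumption~\ref{as:mix} holds by Proposition~\ref{pr:mem}.

(a) Since $\mI-\Wsq\succeq p\mL/(2d)$, Proposition~\ref{pr:mem} gives $\tau_j\le4d\ell/\nu_j$. From every state, each link is up in the next round with probability at least $1/\ell$. So $1-\rho_*\ge\nu_1/(2d\ell)$ and $\theta\le d\ell/\nu_1$. Recall also that $\kappa_0\le2\kappa$, $\theta_0\le7\theta$, $\tc\le\ell$ and $\nu_j\le2d$. All claims therefore follow once we show $\lambda_j(\mG)\ge c_d\ell/\nu_j$.

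We use a test function that is constant on clusters, in the spirit of the subcritical lower bounds of \cite{peres,hermon}. Identify $\sigma$ with the set of links that are up. For a unit vector $\vv\perp\one$, let $a(\sigma)$ be obtained by averaging $\vv$ over each connected component of $\sigma$. Every device is isolated with probability at least $(1-p)^d\ge1/4$, so $\langle\vv,a\rangle=\|a\|_\pi^2\ge1/4$. Since $\hW a=a$,
\[
\langle a,(I-\cB)a\rangle\le\langle a,(I-K)a\rangle+\|(I-K^{1/2})a\|_\pi^2\le2\langle a,(I-K)a\rangle .
\]
The single-link kernels $K_e$ commute and satisfy $0\preceq K_e\preceq I$, so $I-K\preceq\sum_e(I-K_e)$. Therefore
\[
\langle a,(I-K)a\rangle\le(1-r)\,\E\sum_{e\in\sigma}\|a(\sigma)-a(\sigma\setminus e)\|^2 .
\]
Only bridges contribute to this sum. A component $J$ has at most $|J|$ bridges. Each contributes at most the sum of squared deviations of $\vv$ from its mean on $J$, which is at most $|J|^2\sum_{e\in\sigma,\,e\subset J}(\dd_e\tp\vv)^2$. Writing $J_e$ for the component that contains $e$, we obtain
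\[
\langle a,(I-K)a\rangle\le(1-r)p\sum_e\E\big[|J_e|^3\mid s_e=1\big](\dd_e\tp\vv)^2\le\frac{C_d}{\ell}\,\vv\tp\mL\vv .
\]
The last step holds because $|J_e|$ is dominated by the total size of two Galton--Watson trees with $\mathrm{Bin}(d-1,1/(2d-2))$ offspring. These trees are subcritical, so their sizes have finite third moments.

By \eqref{eq:B} and Cauchy--Schwarz,
\[
\vv\tp\mG\vv\ge\frac{\langle\vv,a\rangle^2}{\langle a,(I-\cB)a\rangle}\ge\frac{\ell}{32C_d\,\vv\tp\mL\vv}.
\]
Applying this on the span of the eigenvectors for $\nu_1,\dots,\nu_j$ proves the required bound.

(b) Let $(\mI-\mW)\vv=\nu\vv$ with $\nu>0$, and let $s\in\{0,1\}$ be the common state. Then $(I-\cC)^{-1}\vv=\varphi(s)\vv$, where
\[
\varphi(s)=1+(1-\nu s)\big(r\varphi(s)+(1-r)\bar\varphi\big),\qquad \bar\varphi=\E\varphi .
\]
At $s=0$ this gives $\varphi(0)-\bar\varphi=1/(1-r)$, and hence $\varphi(1)-\bar\varphi=-(1-p)\ell$. Taking expectations gives $p\nu\big(\bar\varphi-r(1-p)\ell\big)=1$. Since $\mG\vv=\bar\varphi\vv$, the formula follows.

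\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{ye} H. Ye, L. Liang, and G. Y. Li, ``Decentralized federated learning with unreliable communications,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2022.
\bibitem{zhai} Z. Zhai, X. Yuan, X. Wang, and G. Y. Li, ``Decentralized federated learning with distributed aggregation weight optimization,'' arXiv:2511.03284, 2025.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
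\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' in \emph{Proc. ICML}, 2026, arXiv:2606.09154.
\bibitem{gilbert} E. N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, 1960.
\bibitem{fsmc} H. S. Wang and N. Moayeri, ``Finite-state Markov channel---a useful model for radio communication channels,'' \emph{IEEE Trans. Veh. Technol.}, 1995.
\bibitem{jakovetic} D. Jakoveti\'c, J. Xavier, and J. M. F. Moura, ``Weight optimization for consensus algorithms with correlated switching topology,'' \emph{IEEE Trans. Signal Process.}, 2010.
\bibitem{yi} P. Yi and L. Li, ``Distributed optimization over Markovian switching random network,'' arXiv:2002.09862, 2020.
\bibitem{metelev} D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, and A. Proskurnikov, ``Decentralized optimization over slowly time-varying graphs: Algorithms and lower bounds,'' arXiv:2307.12562, 2023.
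\bibitem{peres} Y. Peres, A. Stauffer, and J. E. Steif, ``Random walks on dynamical percolation: Mixing times, mean squared displacement and hitting times,'' \emph{Probab. Theory Related Fields}, 2015.
\bibitem{hermon} J. Hermon and P. Sousi, ``A comparison principle for random walk on dynamical percolation,'' \emph{Ann. Probab.}, 2020, arXiv:1902.02770.
\bibitem{costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{fill} J. A. Fill, ``Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process,'' \emph{Ann. Appl. Probab.}, 1991.
\bibitem{goel} S. Goel, R. Montenegro, and P. Tetali, ``Mixing time bounds via the spectral profile,'' \emph{Electron. J. Probab.}, 2006.
\bibitem{woodworth} B. Woodworth et al., ``Is local SGD better than minibatch SGD?'' in \emph{Proc. ICML}, 2020.
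\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{Proc. AISTATS}, 2022.
\end{thebibliography}
\end{document}
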